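# Sharp Cut Counts for Reference-Based Almost Stochastic Dominance with Application in Risk-Averse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-based almost stochastic dominance (RSD) compares prospects using all $m$th order risk-averse utility functions within $L_2$ distance $\epsilon$ of a reference utility. We determine how many of these functions are needed to enforce RSD with tolerance $\gamma$. For small $\epsilon$, $\gamma\le\epsilon^2$, and nonzero outcomes bounded away from ruin, the logarithm of this number has exact order
$$\epsilon^{-\frac{m+1}{m(2m+1)}}\,\gamma^{-\frac1{2m}}\log(1/\gamma).$$
In this range a smaller neighborhood needs more test functions. We also show that the cut generation algorithm of Hu and Stepanyan takes $\exp\Theta(\gamma^{-1/m})$ cuts in the worst case, with an upper bound independent of its polynomial degree. It can therefore generate far more cuts than a list fixed in advance would contain. Replacing each cut by a sparse one restores the optimal count. For convex models, $\Theta(\gamma^{-1/m})$ problems with one cut each are necessary and sufficient.

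## 1. Introduction

Stochastic dominance ranks two random outcomes when a whole class of utility functions agrees on the ranking (Hadar and Russell 1969). In the $m$th order, the class consists of the functions whose first $m$ derivatives alternate in sign. Few of them have to be checked, because the class has a small generator in the sense of Müller (1997). For outcomes in $[0,1]$ and $m=2$, the one-kink functions $\min\{x/t,1\}$ suffice.

Almost stochastic dominance (Leshno and Levy 2002) discards extreme members of the class. The reference-based version of Hu and Stepanyan (2015) keeps those within $L_2$ distance $\epsilon$ of a reference utility. This can discard every generator. Suppose that an investor has the reference utility $\sqrt x$ and chooses $\epsilon=0.1$. For $0<t\le1$,
$$\int_0^1\big(\min\{x/t,1\}-\sqrt x\big)^2dx=\frac16-\frac23t+\frac8{15}t^{3/2}\ge\frac1{81},$$
so her neighborhood contains no one-kink function. Which functions should she check instead, and how many?

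We answer this question up to constant factors in the exponent. She can use mixtures of her reference utility with splines having few knots. For $m=2$ the smallest list has $\exp\Theta(\epsilon^{-3/10}\gamma^{-1/4}\log(1/\gamma))$ members, whereas classical dominance needs only $O(1/\gamma)$.

The question matters in optimization, where each utility function contributes one constraint, or *cut*. Dominance constraints were introduced by Dentcheva and Ruszczyński (2003). Lakshmanan et al. (2025) verify higher order dominance at test points that depend on the pair being compared. Armbruster and Delage (2015) and Müller and Wiesel (2026) give tractable formulations for other restricted utility classes. For RSD, Hu and Stepanyan approximate utilities by Bernstein polynomials of degree $n$ and repeatedly add the most violated cut. Their iteration bound is $\lceil(2/\gamma)^n\rceil$, although the number of cuts in their experiments did not grow with $n$. The general bound of Mutapcic and Boyd (2009) is exponential in the decision dimension, and Mínguez and Casero-Alonso (2019) prove finite termination for ellipsoidal uncertainty. For convex robust problems, Ben-Tal et al. (2015) use $O(\gamma^{-2})$ nominal problems. Our upper bounds involve neither the degree nor the decision dimension, and each has a matching lower bound.

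Several of the ideas have precedents. The exponent $1/m$ is the entropy exponent of Birman and Solomjak (1967). Its halving resembles the square-root saving for polytope approximation in fixed dimension (Dudley 1974, Bronshtein and Ivanov 1975). Exponential examples for Kelley's cutting-plane method are classical (Nesterov 2004, Section 3.3). Section 5 combines the center-of-gravity method and the resisting oracle (see Nemirovski and Yudin 1983) with Laplace priors of the kind used in Bayesian statistics (Agapiou et al. 2021).

Section 2 defines utility tests. Section 3 finds their minimum size, and Section 4 analyzes cut generation. Section 5 treats convex models, including portfolio investment. Section 6 gives conclusions.

## 2. Utility Tests for Reference-Based Almost Stochastic Dominance

Scale the support to $[0,1]$. Fix an integer $m\ge2$, a number $M>1$, a reference utility $r$, and a probability measure $\mu$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(\mu)$.

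**Definition 2.1** (Hu and Stepanyan 2015). Let $\mathfrak U$ be the set of continuous functions $u$ on $[0,1]$ such that

- (A1) $(-1)^{i-1}u^{(i)}\ge0$ on $(0,1)$ for $i=1,\dots,m$;
- (A2) $u(0)=0$ and $u(1)=1$;
- (A3) $\|u-r\|\le\epsilon$;
- (A4) $u\le\bar Mr$, where $\bar M=M/(1-\epsilon)$.

Then $X$ dominates $Y$ if $\Pi(u):=\mathbb Eu(X)-\mathbb Eu(Y)\ge0$ for all $u\in\mathfrak U$.

Derivatives are taken in the sense of distributions. By Lemma 4.1, smooth utilities define the same relation. The set $\mathfrak U$ is convex. It is also compact in the uniform norm, since the modulus of continuity of $u\in\mathfrak U$ at $t$ is $u(t)\le\bar Mr(t)$.

Let $\mathfrak K$ be the class defined by (A1) and (A2) alone. We make two assumptions throughout.

- (H1) $r\in\mathfrak K$, the derivative $r^{(m)}$ is continuous and nowhere zero on $(0,1]$, and $r(x)=O(x^\alpha)$ for some $\alpha>0$.
- (H2) $\mu$ has a density bounded above and below by positive constants.

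Strictly concave power and exponential utilities satisfy (H1).

Fix $a\in(0,1)$ with $Mr(a)\ge1$. Put $S=\{0\}\cup[a,1]$ and $\|g\|_S=\sup_S|g|$. On $S$, condition (A4) holds automatically. For $r=\sqrt x$ and $M\ge2$ one may take $a=1/4$. After rescaling, this covers every portfolio outcome in the case study of Hu and Stepanyan.

**Definition 2.2.** A set $T\subseteq\mathfrak U$ is a *$\gamma$-test* if, for all $X,Y$ with values in $S$,
$$\Pi(u)\ge0\ \text{ for all }u\in T\quad\Longrightarrow\quad\Pi(u)\ge-\gamma\ \text{ for all }u\in\mathfrak U .$$
The minimum size of a $\gamma$-test is denoted by $N(\epsilon,\gamma)$.

Positive constants $c,C$ may change from line to line. They depend only on $m,r,\alpha,\mu,M,a$, as do the constants implicit in $\asymp$ and $O$. We always assume
$$0<\epsilon\le\epsilon_0,\qquad 0<\gamma\le\epsilon^2,$$
where $\epsilon_0\le1/2$ is a sufficiently small constant of the same kind. Set
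$$\Delta=\epsilon^{2/(2m+1)},\qquad\tau=\Delta^{m+1},\qquad\Phi=(\tau\gamma)^{-1/(2m)}\log(1/\gamma).$$
Thus $\Phi$ is the expression in the abstract, and
$$\epsilon^2=\tau\Delta^m,\qquad\tau=\epsilon\Delta^{1/2},\qquad\tau\ge\gamma^{3/5}.\tag{1}$$

The next two propositions describe local changes of a utility and the uniform radius of $\mathfrak U$. Write $\kappa_t(x)=(t-x)_+^{m-1}/(m-1)!$.

**Proposition 1.** *Every $u\in\mathfrak K$ has the form*
$$u(x)=1-\sum_{i=1}^{m-1}b_i(1-x)^i-\int_{(0,1)}\kappa_t(x)\,\rho_u(dt),\tag{2}$$
*where $0\le b_i\le1$, $\rho_u=(-1)^{m-1}u^{(m)}$, and $\rho_u([y,1))\le(m-1)!\,y^{1-m}$.*

*On an interval $Q\subseteq[a,1)$, replace $\rho_u$ by a nonnegative measure with the same moments of orders $0,\dots,m-1$. The result is a function $u+e\in\mathfrak K$, where $e=0$ outside $Q$ and $\|e\|_\infty\le|Q|^{m-1}\rho_u(Q)$. If $u$ satisfies (A4), so does $u+e$.*

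*Proof.* For $1\le i<m$, the function $(-1)^{i-1}u^{(i)}$ is nonnegative and nonincreasing, so it has a nonnegative limit at $1$. Taylor's formula at $1$ gives (2) for $x>0$, and monotone convergence gives it at $0$. The bounds follow from $u(0)=0$.

Any expression (2) with nonnegative coefficients and measure satisfies (A1). For $x\notin Q$, the map $t\mapsto\kappa_t(x)$ is a polynomial of degree less than $m$ on $Q$, so $e(x)=0$. For $x\in Q$, the old and new integrals over $Q$ both lie in $[0,|Q|^{m-1}\rho_u(Q)]$. Finally, $u+e\le1\le Mr$ on $Q$. $\square$

Atoms of $\rho_u$ are called *knots*. Formula (2) expresses $u$ as an average of the functions $1-(1-x)^i$ and $1-(1-x/t)_+^{m-1}$. On $S$, the latter are uniformly Lipschitz in $t$. This gives the $O(1/\gamma)$ test for classical dominance.

We will use the following bumps. Let $q=(-1)^{m-1}r^{(m)}$. Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\phi(0)=1$. Choose $c_1>0$ with $c_1\|\phi^{(m)}\|_\infty\le\min_{[a,1]}q$, and put
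$$v_{y,t}(x)=c_1t^m\phi((x-y)/t).\tag{3}$$
The moments of $v_{y,t}^{(m)}$ of orders below $m$ vanish. By Proposition 1, adding to $r$ any bumps with disjoint supports in $(a,1)$, with coefficients in $[-1,1]$, preserves (A1), (A2) and (A4).

**Proposition 2.** *Every $u\in\mathfrak U$ satisfies $\|u-r\|_S\le C\Delta^m$.*

*Proof.* Let $g=(-1)^{m-1}(u-r)$. By (A1) and (H1), all $m$th divided differences of $g$ on $[a/2,1]$ are at least $-C$. By (A3) and (H2), every subinterval of length $\Delta/(2m)$ contains a point where $|g|\le C\epsilon\Delta^{-1/2}=C\Delta^m$.

Fix $x\in[a,1)$. We may assume $\Delta\le a/4$. Choose such points $y_1<\dots<y_m$ in $[x-2\Delta,x-\Delta]$, at least $\Delta/(2m)$ apart. If $x+2\Delta\le1$, choose another such point $y_{m+1}\in[x+\Delta,x+2\Delta]$. Otherwise take $y_{m+1}=1$, where $g$ vanishes.

For either node set $I=\{y_1,\dots,y_m\}$ or $I=\{y_2,\dots,y_{m+1}\}$, interpolation gives
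$$g(x)=p_I(x)+g[I,x]\prod_{y\in I}(x-y).$$
Lagrange's formula bounds the interpolant by $|p_I(x)|\le C\Delta^m$. The product has modulus at most $(2\Delta)^m$. It is positive for the first node set, which gives $g(x)\ge-C\Delta^m$. It is negative for the second, which gives $g(x)\le C\Delta^m$. $\square$

## 3. Optimization Model and the Size of a Utility Test

### 3.1 RSD Constrained Optimization Model

Let $\mathfrak Z$ be a decision set, $f$ an objective, $X(z)$ the outcome of decision $z$, and $Y$ a benchmark. Put $\Pi(z,u)=\mathbb Eu(X(z))-\mathbb Eu(Y)$. For $T\subseteq\mathfrak U$, the *master problem* is
$$\max\{f(z):z\in\mathfrak Z,\ \Pi(z,u)\ge0\text{ for all }u\in T\}.\tag{P$_T$}$$
The RSD constrained model is the case $T=\mathfrak U$. We assume that these problems have optimal solutions. A decision is *$\gamma$-feasible* if $\min_{u\in\mathfrak U}\Pi(z,u)\ge-\gamma$. A cut $u$ *removes* $z$ if $\Pi(z,u)<0$.

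Our lower bounds use *selection models*. Such a model has binary variables $z_0$ and $z_{jl}$, for $1\le j\le d$ and $1\le l\le L$, subject to $\sum_lz_{jl}=z_0$ for each $j$. The outcome is affine in $z$:
$$X(z)=(1-z_0)Y+z_0\xi_0+\sum_{j,l}z_{jl}\xi_{jl}.$$
A decision is thus either $0$, which keeps the benchmark, or a *selection* $s\in\{1,\dots,L\}^d$. The objective may be any function that ranks $0$ strictly last, for example a linear function without ties.

**Theorem 1.** *We have $\log N(\epsilon,\gamma)\asymp\Phi$. Moreover, there is a selection model with $O(\gamma^{-1/m})$ variables and outcomes in $S$ for which $(\mathrm P_T)$ has a $\gamma$-feasible optimal solution only if $|T|\ge e^{c\Phi}$.*

The second assertion applies even to cuts chosen with full knowledge of the model. The proof rests on two lemmas, one for each bound.

### 3.2 Approximation using Sparse Splines

A spline with $O(k)$ knots approximates a utility within $O(k^{-m})$. We make the error orthogonal to $u-r$ and invisible to $\Pi$. Only the square of the error then has a cost.

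We use the theorem of Richter (1957); see also Bayer and Teichmann (2006). Given a finite nonnegative measure and $p$ integrable functions, there is a nonnegative measure on the same space, consisting of at most $p$ atoms, that gives these functions the same integrals.

**Lemma 3.1** (Thinning). *There is a set $\mathfrak V\subseteq\mathfrak U$ with the following properties.*

*(a) For all $X,Y$ with values in $S$ and all $u\in\mathfrak U$, some $\tilde u\in\mathfrak V$ has $\Pi(\tilde u)\le\Pi(u)+\gamma/2$.*

*(b) $\mathfrak V$ splits into at most $e^{C\Phi}$ classes of $\|\cdot\|_S$-diameter at most $\gamma/4$.*

*Proof.* Let $R=(m-1)!\,a^{1-m}$ and let $k$ be a positive integer. A uniform grid and the quantiles of $\rho_u$ on $[a,1)$ give $O(k)$ points, including $a$ and $1$, that divide $[a,1]$ into open intervals $Q$ with $|Q|\le1/k$ and $\rho_u(Q)\le R/k$.

Keep any atoms at the dividing points. On each $Q$, apply Richter's theorem to $\rho_u$ and the following $m+2$ functions of $t$:
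$$1,\ t,\ \dots,\ t^{m-1},\quad\Pi(\kappa_t),\quad\langle u-r,\kappa_t\rangle .$$
By Proposition 1 and Fubini's theorem, we obtain $u+e\in\mathfrak K$ satisfying (A4), with
$$\|e\|_\infty\le Rk^{-m},\qquad\Pi(e)=0,\qquad\langle u-r,e\rangle=0 .$$
On $[a,1]$, the function $u+e$ is a spline with $O(k)$ knots. Orthogonality gives $\|u+e-r\|^2\le\epsilon^2+R^2k^{-2m}$. Hence
$$\tilde u=\theta(u+e)+(1-\theta)r,\qquad\theta=(1+R^2k^{-2m}/\epsilon^2)^{-1/2},$$
belongs to $\mathfrak U$. Since $1-\theta\le R^2k^{-2m}/(2\epsilon^2)$, Proposition 2 and (1) give
$$\Pi(\tilde u)-\Pi(u)=(1-\theta)\Pi(r-u)\le Ck^{-2m}\Delta^m/\epsilon^2=Ck^{-2m}/\tau .$$
Fix $k\asymp(\tau\gamma)^{-1/(2m)}$ so that this is at most $\gamma/2$. Let $\mathfrak V$ consist of all functions $\tilde u$ obtained in this way. This proves (a).

The number $\theta$ is the same for all members of $\mathfrak V$. By (2), their restrictions to $S$ are determined by $O(k)$ bounded parameters: the $b_i$, the knots and their masses. The restriction is $C$-Lipschitz in each parameter. Rounding the parameters to multiples of $c\gamma/k$ gives at most $(Ck/\gamma)^{Ck}$ classes of the required diameter. By (1), $k\le C/\gamma$, and (b) follows. $\square$

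### 3.3 A Selection Model Requiring Many Cuts

Call two selections *far apart* if they differ in at least $d/4$ positions.

**Lemma 3.2.** *There are constants $c_*,C_*>0$ and $\Lambda\ge1$ with the following property. Let $d,L\ge2$ be integers, put $h=1/d$, and suppose that $h^m\le\tau$ and $0<\beta\le1$. Then there is a selection model with outcomes in $S$ such that $D_s(w):=\Lambda\Pi(s,w)+\beta$ satisfies the following.*

*(a) For every $s$, some $u_s\in\mathfrak U$ has $D_s(u_s)\le\zeta:=C_*h^{4m}/(\tau\epsilon^2)$.*

*(b) If $s,s'$ are far apart, $w\in\mathfrak U$, and $D_s(w)\le c_*h^{2m}/\tau$, then*
$$D_s(w)+D_{s'}(w)\ge c_*(h/L)^m.$$

*Proof.* Fix a nondegenerate compact interval $J\subset(a,1)$ and a point $x_0\in(a,1)\setminus J$.

*Step 1: a bump that uses the whole radius.* The quantity $\|v_{x_0,t}\|^2$ is continuous in $t$, and has order $t^{2m+1}$ for small $t$. Hence, for some $t\asymp\Delta$, the bump $v=v_{x_0,t}$ is supported in $(a,1)\setminus J$ and satisfies
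$$\|v\|=\epsilon,\qquad\int|v|\,d\mu\le C\tau .$$

*Step 2: $L$ alternative knot sets in each of $d$ cells.* Let $g_1,\dots,g_m\in(0,1)$ be the Gauss–Legendre nodes, whose quadrature weights are positive. By continuity, there is $\omega>0$ with the following property. For every shift $y\in[0,\omega]$ and every density uniformly within $\omega$ of $1$, the rule on the nodes $g_i+y$ that is exact in degrees below $m$ has positive weights.

Decrease $\omega$ so that the intervals $[g_i,g_i+2\omega]$ are disjoint and lie in $(0,1)$. Fix a smooth $\psi$ with values in $[0,1]$ and compact support in $(0,1)$, equal to $1$ on these intervals. Rule $l$ has the nodes $g_i+l\omega/L$. Define
$$\psi^l(y)=\psi(y)-\sum_{i=1}^m\phi\big(L(y-g_i)/\omega-l\big).$$
The subtracted functions, over all $i$ and $l$, have disjoint supports on which $\psi=1$. Therefore $\psi^l$ vanishes at the nodes of rule $l$, and
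$$\psi^l\ge0,\qquad\psi^l+\psi^{l'}\ge\psi\quad(l\ne l'),\qquad\|(\psi^l)^{(m)}\|_\infty\le CL^m.\tag{4}$$

Divide $J$ into equal cells $Q_1,\dots,Q_d$. Transfer the nodes and the functions $\psi,\psi^l$ affinely to $Q_j$, and call the transferred functions $\psi_j,\psi_{jl}$. The density $q$ is positive and uniformly continuous on $J$, and $h$ is small. So each rule gives a positive atomic measure with the same moments of orders below $m$ as $q\,dx$ on $Q_j$. By Proposition 1, substituting this measure changes $r$ by a function $e_{jl}$ supported in $Q_j$, with $\|e_{jl}\|_\infty\le Ch^m$.

Put $e_s=\sum_je_{js_j}$. By (1), $\|e_s\|\le C\tau\le\epsilon$. Define
$$\hat u_s=r+v+e_s,\qquad u_s=r+\big(1-\|e_s\|^2/\epsilon^2\big)^{1/2}v+e_s .$$
Both functions satisfy (A1), (A2) and (A4). Since $v$ and $e_s$ have disjoint supports, $\|u_s-r\|=\epsilon$, so $u_s\in\mathfrak U$. Also,
$$\|u_s-\hat u_s\|\le\|e_s\|^2/\epsilon\le Ch^{2m}/\epsilon.\tag{5}$$

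*Step 3: the functionals.* For $w\in\mathfrak U$, define
$$D_s(w)=\frac{\|w-\hat u_s\|^2}{\tau}+\frac{\epsilon^2-\|w-r\|^2}{\tau}+\Big(\frac hL\Big)^m\sum_j\int\psi_{js_j}\,d\rho_w.\tag{6}$$
All three terms are nonnegative. At $w=u_s$ the last two vanish, so (5) proves (a).

For (b), let $\Psi=\sum_{j:s_j\ne s'_j}\psi_j$. By (4),
$$D_s(w)+D_{s'}(w)\ge(h/L)^m\int\Psi\,d\rho_w .$$
The rules preserve mass and $\psi_j=1$ at their nodes. Hence $\int\Psi\,d\rho_{\hat u_s}\ge c_2:=|J|\min_Jq/4$. Integration by parts gives $\int\Psi\,d\rho_w=-\int\Psi^{(m)}w\,dx$. The hypothesis in (b) gives $\|w-\hat u_s\|\le\sqrt{c_*}\,h^m$, so
$$\Big|\int\Psi\,d(\rho_w-\rho_{\hat u_s})\Big|\le Ch^{-m}\|w-\hat u_s\|\le C\sqrt{c_*}.$$
Choose $c_*$ so small that $c_2-C\sqrt{c_*}\ge c_*$. This proves (b).

*Step 4: realization with one benchmark.* The terms of (6) that are quadratic in $w$ cancel. Thus $D_s-\beta=G_0+\sum_jG_{js_j}$, where
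$$G_0(w)=\frac2\tau\big(\epsilon^2-\langle v,w-r\rangle\big)-\beta,$$
$$G_{jl}(w)=\frac1\tau\big(\|e_{jl}\|^2-2\langle e_{jl},w-r\rangle\big)-\Big(\frac hL\Big)^m\int\psi_{jl}^{(m)}w\,dx .$$
By Step 1 and (1), $G_0(w)$ is an integral of $w$ against a measure of total variation at most $C$, plus a constant of modulus at most $C$. By (4) and $h^m\le\tau$, $G_{jl}(w)$ is an integral of $w$ against a density on $Q_j$ bounded by $C$, plus a constant of modulus at most $Ch$.

Because $w(1)=1$, an atom at $1$ represents each constant. Because $w(0)=0$, an atom at $0$ can then make the total mass zero. So $G_0$ and $G_{jl}$ are represented by signed measures $\sigma_0$ and $\sigma_{jl}$ of mass zero on $S$, with
$$|\sigma_0|(S)\le C,\qquad|\sigma_{jl}|\le\lambda_j:=C\big(dx|_{Q_j}+h\delta_0+h\delta_1\big).$$
For a sufficiently large constant $\Lambda$, choose a measure $\lambda_0\ge|\sigma_0|$ on $S$ with $\sum_{j=0}^d\lambda_j(S)=\Lambda$.

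Partition an atomless probability space into events $E_j$ of probability $\lambda_j(S)/\Lambda$. Define $Y$, $\xi_0$ and $\xi_{jl}$ so that
$$\Pr(E_j,\,Y\in\cdot)=\frac{\lambda_j}\Lambda,\quad\Pr(E_0,\,\xi_0\in\cdot)=\frac{\lambda_0+\sigma_0}\Lambda,\quad\Pr(E_j,\,\xi_{jl}\in\cdot)=\frac{\lambda_j+\sigma_{jl}}\Lambda .$$
Let $\xi_0$ vanish outside $E_0$, and let $\xi_{jl}$ vanish outside $E_j$. All outcomes of the selection model then lie in $S$, and $\Lambda\Pi(s,w)=D_s(w)-\beta$. $\square$

*Proof of Theorem 1.* Choose one member of each class in Lemma 3.1. If $\Pi(u)<-\gamma$, then $\Pi(\tilde u)<-\gamma/2$, and the chosen member $w$ of the class of $\tilde u$ has $\Pi(w)<0$. Hence $N\le e^{C\Phi}$.

For the lower bound, put $\beta=2\Lambda\gamma$. Let $d=1/h$, and then $L$, be the largest integers with
$$c_*h^{2m}/\tau\ge\beta,\qquad c_*(h/L)^m\ge2\beta .$$
By (1),
$$d\asymp(\tau\gamma)^{-1/(2m)},\qquad L\asymp(\tau/\gamma)^{1/(2m)}\ge\gamma^{-1/(5m)},\qquad dL\asymp\gamma^{-1/m}.$$
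For small $\epsilon_0$ we have $L\ge16$, $h^m\le C\tau\Delta^{m/2}\le\tau$, and $\zeta\le C\tau\gamma<\beta/2$. Lemma 3.2 applies, and part (a) shows that no selection is $\gamma$-feasible.

A cut $w$ removes $s$ exactly when $D_s(w)<\beta$. By part (b), it cannot remove two selections that are far apart. It therefore removes at most $2^dL^{d/4}$ of the $L^d$ selections. Removing all of them takes at least $L^{d/2}\ge e^{c\Phi}$ cuts. A $\gamma$-test must remove all of them. So must any $T$ for which $0$, the only $\gamma$-feasible decision, is optimal in $(\mathrm P_T)$. $\square$

### 3.4 Outcomes near Ruin

The restriction to $S$ cannot be dropped from the upper bound. Near $0$, condition (A4) can bind on an interval.

**Proposition 3.** *Let $m=2$ and fix $\epsilon$. If outcomes may range over all of $[0,1]$, every $\gamma$-test has at least $\exp(c_\epsilon\gamma^{-1/2})$ members for small $\gamma$, where $c_\epsilon>0$.*

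*Proof.* The function $u_0=\min\{\bar Mr,(1-\epsilon)r+\epsilon\}$ lies in $\mathfrak U$ and equals $\bar Mr$ on some compact interval in $(0,1)$. Divide that interval into $d$ equal cells with midpoints $x_j$. Let $\bar w_j$ be the average of $w$ at the endpoints of cell $j$. On $\mathfrak U$, the functionals
$$G_{j1}(w)=w(x_j)-\bar w_j,\qquad G_{j2}(w)=\bar Mr(x_j)-w(x_j)$$
are nonnegative, and their sum is at least $\bar M(r(x_j)-\bar r_j)\ge c'_\epsilon d^{-2}$.

For $s\in\{1,2\}^d$, put $D_s=d^{-1}\sum_jG_{js_j}$. Replace $u_0$ by its chord on the cells with $s_j=1$. For large $d$ the result lies between $r$ and $u_0$, belongs to $\mathfrak U$, and has $D_s=0$.

Each $G_{jl}$ is a difference of two expected utilities, as is the constant $-3\gamma$. Hence $(D_s-3\gamma)/2$ is the functional $\Pi$ of some pair of lotteries, and every $\gamma$-test must reject this pair. Take the largest $d$ with $c'_\epsilon d^{-2}\ge24\gamma$. Then no utility rejects two pairs whose indices are far apart. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{1,2\}^d$. Thus at least $e^{d/8}$ utilities are needed. $\square$

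## 4. Cut Generation Algorithms

For $n\ge m$, let $\mathfrak B_n$ be the set of polynomials $\sum_jc_j\binom njx^j(1-x)^{n-j}$ that satisfy (A3) and these coefficient conditions:

- $c_0=0$, $c_n=1$, and $c_j\le\min\{1,\bar Mr(j/n)\}$;
- for $1\le i\le m$, the $i$th forward differences of $(c_j)$, multiplied by $(-1)^{i-1}$, are nonnegative.

Hu and Stepanyan (2015, Theorem 1) show that $\mathfrak B_n\subseteq\mathfrak U$. Put $\mathfrak B_\infty=\mathfrak U$. The plain version below is their algorithm.

**Algorithm 1: Plain and thinned cut generation**

- *Step 1.* Start with $T=\emptyset$.
- *Step 2.* Obtain an optimal solution $z$ of $(\mathrm P_T)$.
- *Step 3.* Minimize $\Pi(z,u)$ over $u\in\mathfrak B_n$. Stop if the minimum is at least $-\gamma$.
- *Step 4.* Add to $T$ the minimizer $u$ (*plain version*), or the function $\tilde u$ from Lemma 3.1 (*thinned version*). Return to Step 2.

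**Theorem 2.**

*(i) For every model with outcomes in $[0,1]$ and every $m\le n\le\infty$, the plain version generates at most $\exp(C\gamma^{-1/m})$ cuts.*

*(ii) There is a selection model, with $O(\gamma^{-1/m})$ variables and outcomes in $S$, on which every run of the plain version with $C\gamma^{-8/\alpha}\le n\le\infty$ generates at least $\exp(c\gamma^{-1/m})$ cuts.*

*(iii) For every model with outcomes in $S$ and every $n$, the thinned version generates at most $\exp(C\Phi)$ cuts.*

By (1), $\Phi\le\gamma^{-4/(5m)}\log(1/\gamma)$. The gap between (ii) and (iii) therefore holds uniformly in $\epsilon$. By Theorem 1, no rule that runs until the master solution is $\gamma$-feasible can improve (iii) except in the constant.

Two lemmas prepare the proof. The first is the approximation argument of Hu and Stepanyan.

**Lemma 4.1.** *If $u\in\mathfrak U$, $0<t\le1$ and $n\ge C(t\epsilon)^{-2/\alpha}$, some member of $\mathfrak B_n$ is uniformly within $2t$ of $u$.*

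*Proof.* Put $w=(1-t)u+tr$. The coefficients $c_j=w(j/n)$ satisfy the coefficient conditions. Their Bernstein polynomial differs from $w$ by at most $3/2$ times the modulus of continuity of $w$ at $n^{-1/2}$ (Rivlin 1981, Theorem 1.2). This error is at most $Cn^{-\alpha/2}\le t\epsilon$. Since $\|w-r\|\le(1-t)\epsilon$, the polynomial satisfies (A3). Finally, $\|w-u\|_\infty\le t$. $\square$

The second lemma gives an entropy bound, in a stronger form needed in Section 5.

**Lemma 4.2.** *For $0<\eta<1$ there is a random function $W$, a finite linear combination of fixed bounded Borel functions with independent Laplace coefficients, such that*
$$\Pr(\|W-u\|_\infty\le\eta)\ge\exp(-C\eta^{-1/m})\qquad\text{for all }u\in\mathfrak U .$$

*Proof.* We first prove the estimate on $(1/2,1]$, for all functions $u=\lambda u_0$ with $u_0\in\mathfrak K$ and $0\le\lambda\le1$.

At level $j\ge0$, divide this interval into $2^j$ equal cells $Q$. Deleting the part of $\rho_u$ inside $Q$ from (2) gives a polynomial of degree below $m$ on $Q$, with error at most $|Q|^{m-1}\rho_u(Q)$. Call the resulting piecewise polynomial $P_j$, and put $P_{-1}=0$. The errors of $P_j$, summed over the cells, are at most $C2^{-j(m-1)}$.

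Expand $P_j-P_{j-1}$ on each cell in monomials of a coordinate that runs from $0$ to $1$. By equivalence of norms on polynomials, the coefficient vector $y_j\in\mathbb R^{m2^j}$ satisfies
$$\|y_j\|_1\le C2^{-j(m-1)}.$$
Truncate the expansion at a level, independent of $u$, at which the remainder is at most $\eta/2$.

Choose $j_0\ge0$ with $2^{-(j_0+1)m}<\eta\le2^{-j_0m}$. Write $i=|j-j_0|+1$ and $\eta_j=\eta/(8mi^2)$. Let the level $j$ coefficients of $W$ be centered Laplace variables with scale
$$\nu_j=2^{-jm}\quad(j\le j_0),\qquad\nu_j=\eta_j/i\quad(j>j_0).$$
If each coefficient is within $\eta_j$ of its target, then $|W-u|\le\eta/2+\sum_jm\eta_j\le\eta$.

A Laplace variable of scale $\nu$ is within $t$ of $y$ with probability at least $e^{-|y|/\nu}(1-e^{-t/\nu})$. The negative logarithm of the success probability at level $j$ is therefore at most
$$\frac{\|y_j\|_1}{\nu_j}-m2^j\log\big(1-e^{-\eta_j/\nu_j}\big)\le
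\begin{cases}C2^{j_0}\,i\,2^{-i},&j\le j_0,\\ C2^{j_0}\big(i^32^{-i}+(2/e)^i\big),&j>j_0.\end{cases}$$
The second case uses $m\ge2$. The sum over $j$ is at most $C2^{j_0}\le C\eta^{-1/m}$.

Now consider $[0,1]$. By (A4), there is a constant $A$ with $u(x)\le Ax^\alpha$ for all $u\in\mathfrak U$. For each integer $p\ge0$ with $A2^{-p\alpha}>\eta$, apply the preceding construction to $u(2^{-p}x)/(A2^{-p\alpha})$ with tolerance $\eta2^{p\alpha}/A$. Rescaling defines $W$ on $(2^{-p-1},2^{-p}]$. Take these pieces independent. On the remaining interval we have $u\le\eta$, and we set $W=0$. The negative logarithms add up to at most $C\sum_p(2^{-p\alpha}/\eta)^{1/m}\le C\eta^{-1/m}$. $\square$

*Proof of Theorem 2.* (i) Let the cut $u_j$ be generated at $z_j$. For $i<j$, we have $\Pi(z_j,u_i)\ge0$ and $\Pi(z_j,u_j)<-\gamma$. Hence $\|u_i-u_j\|_\infty>\gamma/2$. The events $\{\|W-u_j\|_\infty\le\gamma/4\}$ are disjoint, and Lemma 4.2 bounds their number.

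(ii) In Lemma 3.2 take $L=2$, $\beta=2\Lambda\gamma$, and the largest $d$ with $c_*(h/2)^m\ge2\beta$. Then $h^m\asymp\gamma$, and $h^m\le\tau$ by (1). We have $\zeta\le C\gamma h^{2m}/\tau$ and $h^{2m}/\tau\le C\gamma$. For small $\epsilon_0$, it follows that
$$2\zeta<\min\{\beta/2,\ c_*h^{2m}/\tau\}.$$

Apply Lemma 4.1 to $u_s$ with $t=\zeta/(4\Lambda)$. The assumed degree suffices because $t\epsilon\ge c\gamma^4$. The functional $D_s$ is $2\Lambda$-Lipschitz in the uniform norm, so every minimizer $w$ of $D_s$ over $\mathfrak B_n$ has $D_s(w)\le2\zeta$. In particular, the algorithm does not stop at any selection.

If $s'$ is far from $s$, Lemma 3.2(b) gives $D_{s'}(w)\ge2\beta-2\zeta>\beta$. The cut generated at $s$ thus removes only selections within Hamming distance $d/4$ of $s$. These form at most a fraction $e^{-d/8}$ of all selections. The master problem returns a selection until all have been removed, so at least $e^{d/8}$ cuts are generated.

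(iii) The argument for (i) shows that distinct thinned cuts are more than $\gamma/4$ apart in $\|\cdot\|_S$. They belong to different classes in Lemma 3.1(b). $\square$

Convexity alone does not prevent long runs. Relax the variables in (ii) to $[0,1]$ and take $f(z)=z_0$. Every selection that has not been removed is then optimal in the master problem. A run that keeps returning selections still generates at least $e^{d/8}$ cuts.

## 5. Convex Models and Portfolio Investment

Call a model *convex* if $\mathfrak Z$ is convex and the functions $f$ and $\Pi(\cdot,u)$, $u\in\mathfrak U$, are concave. This includes the portfolio model of Hu and Stepanyan, with any number of assets and scenarios. It also includes randomized choice from a finite menu.

A *single-cut method* is a deterministic procedure that knows $Y$ and $\mathfrak U$. In round $k$ it chooses $u_k\in\mathfrak U$ and receives an arbitrary optimal solution $z_k$ of $(\mathrm P_{\{u_k\}})$, with its objective value and outcome distribution. It finally outputs a convex combination of the solutions received.

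**Algorithm 2: Centered single cuts**

- *Step 1.* Take $W$ from Lemma 4.2 with $\eta=\gamma/4$. In the span of its fixed functions, let $\mathfrak W_1$ be the set of functions uniformly within $\gamma/4$ of $\mathfrak U$. Put $k=1$.
- *Step 2.* Let $w_k=\mathbb E[W\mid W\in\mathfrak W_k]$. Choose $u_k\in\mathfrak U$ with $\|u_k-w_k\|_\infty\le\gamma/4$, and obtain $z_k$.
- *Step 3.* If some probability vector $p$ has $\min_{u\in\mathfrak U}\sum_{i\le k}p_i\Pi(z_i,u)\ge-\gamma$, output $\sum_ip_iz_i$.
- *Step 4.* Otherwise put $\mathfrak W_{k+1}=\{w\in\mathfrak W_k:\Pi(z_k,w)<\Pi(z_k,w_k)\}$. Increase $k$ and return to Step 2.

**Theorem 3.** *On every convex model with outcomes in $[0,1]$, Algorithm 2 stops within $C\gamma^{-1/m}$ rounds. Its output is $\gamma$-feasible, and its objective value is at least the RSD constrained optimum. In the worst case, every single-cut method needs $c\gamma^{-1/m}$ rounds to produce a $\gamma$-feasible output.*

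*Proof.* The set $\mathfrak W_1$ is compact and convex, so it contains $w_k$, and $u_k$ exists. Each single-cut problem is a relaxation of the RSD constrained model. The assertions about the output therefore follow from concavity.

The law of $W$ is log-concave. Conditioning on a convex set and taking linear images preserve this property. A real log-concave random variable is at least its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala 2007). Hence
$$\Pr(W\in\mathfrak W_{k+1})\le(1-1/e)^k .$$

Suppose that the algorithm does not stop in round $k$. By the minimax theorem, some $u\in\mathfrak U$ has $\Pi(z_i,u)<-\gamma$ for all $i\le k$. If $\|w-u\|_\infty\le\gamma/4$, then
$$\Pi(z_i,w)<-\gamma/2\le\Pi(z_i,u_i)-\gamma/2\le\Pi(z_i,w_i).$$
Lemma 4.2 now gives $\Pr(W\in\mathfrak W_{k+1})\ge\exp(-C\gamma^{-1/m})$. This shows that the next conditional expectation is defined, and that $k\le C\gamma^{-1/m}$.

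For the lower bound, divide the interval $J$ of Lemma 3.2 into $2d$ cells of length $t$, with midpoints $x_j$. Take the largest $d$ with $c_1t^m>8\gamma$. Then $d\asymp\gamma^{-1/m}$ and $c_1t^m\le\epsilon$. For each set $F$ of at least $d$ indices and each $j\in F$, define
$$G_{j,F}(w)=(w-r)(x_j)-\frac1{|F|}\sum_{i\in F}(w-r)(x_i).$$
On $\mathfrak U$ this is integration against a measure
$$\sigma=\delta_{x_j}-|F|^{-1}\sum_{i\in F}\delta_{x_i}+b(\delta_1-\delta_0),\qquad|b|\le1 .$$
Put $\lambda=d^{-1}\sum_{i=1}^{2d}\delta_{x_i}+\delta_0+\delta_1$, so that $\lambda+\sigma\ge0$. Give $Y$ the law $\lambda/4$, and give the lottery $(j,F)$ the law $(\lambda+\sigma)/4$. This lottery has $\Pi=G_{j,F}/4$. Consider randomized choice among these lotteries and $Y$, with a constant objective.

In round $k\le d$, let $F_k$ be the set of indices not yet used. Choose $j_k\in F_k$ to maximize $(u_k-r)(x_j)$, and return the lottery $(j_k,F_k)$. It satisfies the cut $u_k$ and is therefore optimal.

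After $K\le d$ rounds, the function $u^*=r-\sum_{k\le K}v_{x_{j_k},t}$, built from the bumps (3), belongs to $\mathfrak U$. At least half of each $F_k$ remains unused. Thus $G_{j_k,F_k}(u^*)\le-c_1t^m/2<-4\gamma$ for every $k\le K$. No mixture of the returned lotteries is $\gamma$-feasible. $\square$

## 6. Conclusions

We have determined the number of utility functions needed to enforce RSD of any fixed order $m\ge2$, including its dependence on the dominance level. Splines with $O(k)$ knots, mixed with the reference utility, test the relation with error $O(k^{-2m}/\tau)$. The resulting lists have optimal size up to a constant in the exponent.

The most violated cut rule has a degree-free bound, but its worst case is much larger than the optimum. Thinning closes this gap. In convex models, centered cuts and a final averaging step reduce the number of master problems to $O(\gamma^{-1/m})$.

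These are worst-case counts for small $\epsilon$ and $\gamma\le\epsilon^2$. They do not measure the arithmetic cost of choosing a cut, and the lower bounds do not apply to reformulations with auxiliary variables. The behavior of $N(\epsilon,\gamma)$ at larger dominance levels remains open.
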